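# A Counting Proof for Group Testing with Pretenders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mazumdar and Mohajer bounded the number of nonadaptive tests needed to identify a $1-\epsilon$ fraction of at most $t$ defectives among $n$ items, when each of $\tau$ other items pretends to be defective with probability $p$ in each test. We give a two-step counting proof of their theorem, with the smaller bound $2.8\,\epsilon^{-1}(t+p\tau)\ln n$. Like the original proof, it fixes the pretenders before the tests are drawn and excludes them from the estimate. We show that without this exclusion the theorem can fail for $p$ near 1. If $p\le 1-2\epsilon$ and the defectives are also fixed in advance, the same tests give exact recovery with no exclusion.**

## I. Introduction

The purpose of this note is to give a short proof of the main theorem of Mazumdar and Mohajer [9] on group testing with unreliable elements.

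A nonadaptive group testing scheme is a binary matrix whose rows are tests and whose columns are items. A test is positive when it contains a defective. For $t$ small compared with $n$, recovering every set of at most $t$ defectives takes about $t^2\log n$ tests, up to a factor $\log t$ [5]. If the decoder may return a somewhat longer list, $O(t\log n)$ tests suffice [4], even when some tests are falsely positive [3], [11]. Sharp rates for such lists, with random defectives and no noise, are given in [10].

In [9] the false positives are caused by items, so their number depends on the design. The proof there draws independent matrix entries and computes the probability that a row separates two candidate sets, as a function of their overlap. It bounds the three factors of this probability by exponentials, and finishes with a union bound and an estimate for a binomial sum. The calculation is carried out for sets of size exactly $t$.

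We instead put every item in the same number of tests. A count shows that less than a $1/e$ fraction of the tests are positive, so an ordinary item is unlikely to lie in positive tests only. Chebyshev's inequality and a geometric series are the only tools. No separation probability or overlap is computed, all sizes up to $t$ are treated together, and the decoder is explicit.

The ingredients are classical. Discarding every item that appears in a negative test goes back at least to [8], and is called COMP in [2]. It is analyzed for random columns of constant or nearly constant weight in [6], [7]. Our bound on the survival of an item is the false-positive estimate for a Bloom filter [1]. The union bound over defectives and survivors is the usual one for list-disjunct matrices, whose noise-tolerant versions [3], [11] are the closest earlier results. What we add is the count that absorbs the pretenders and yields the constant of [9] for every $\epsilon$.

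### A. Problem Statement

The set $[n]=\{1,\dots,n\}$ contains a set $S$ of $\tau$ pretenders and a set $T$ of defectives. We call $T$ *admissible* if $T\cap S=\emptyset$ and $|T|\le t$, where $t\ge1$. In each test, each pretender is *active* with probability $p$, independently of everything else. Test $j$ examines a set $A_j\subseteq[n]$. It is positive exactly when $A_j$ contains a defective or an active pretender.

Two goals for an estimate $\tilde T$ are considered in [9], each to be met with high probability.

(i) **Perfect recovery:** $\tilde T=T$.

(ii) **Majority recovery:** $|\tilde T\setminus T|+|T\setminus\tilde T|\le 2\epsilon|T|$.

The main result, [9, Thm. 1], concerns majority recovery. It asserts that some $m\times n$ matrix identifies a $1-\epsilon$ fraction of the defectives with probability $1-o(1)$ whenever

$$m\ \ge\ \frac{3t\ln n}{1-e^{-\epsilon t/(t+p\tau)}}. \tag{1}$$

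We take $0<\epsilon<1$, since otherwise there is nothing to prove. Our $o(1)$ terms refer to $n\to\infty$ and are uniform in the other parameters. We use the following notation.

| Symbol | Meaning |
|---|---|
| $A$ | the $m\times n$ test matrix |
| $d$ | $t+p\tau$ |
| $w$ | $\lfloor m/(2.8d)\rfloor$, the number of tests per item |
| $\theta$ | $0.36$, chosen so that $1/2.8<\theta<1/e$ |

**Remark 1** (The role of the pretenders). *The proof in [9] fixes $S$, draws $A$, and treats all $T$ at once. It compares $T$ only with candidates $T'$ such that $S\cap(T\cup T')=\emptyset$. Pretenders are thus excluded from the estimate, although the statement of the theorem does not say so. Theorem 1 below uses the same convention. Theorem 3 removes it under further conditions. Section III shows that some condition is necessary: for a scheme that is not told $S$, the unrestricted statement is false.*

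## II. Achievability via constant-weight sampling

Put each item, independently, into a uniformly random set of $w$ tests. An item *survives* if all its tests are positive. Let $L(T)$ be the set of survivors when the defective set is $T$. It always contains $T$, and it is computed from the matrix and the outcomes alone.

We begin with majority recovery.

**Theorem 1.** *Fix $S$ and $0\le p\le1$, and let*

$$m\ \ge\ \frac{2.8}{\epsilon}\,(t+p\tau)\ln n. \tag{2}$$

*With probability $1-o(1)$ over $A$ and the activity of the pretenders, for all admissible $T$ at once, the estimate $\tilde T=L(T)\setminus S$ satisfies*

$$T\subseteq\tilde T\qquad\text{and}\qquad|\tilde T\setminus T|\le\epsilon|\tilde T|. \tag{3}$$

*Proof:* **Few tests are positive.** The pretenders appear in tests $\tau w$ times in all. Let $B\sim\mathrm{Bin}(\tau w,p)$ count the active appearances. Whatever $T$ is, at most $tw+B$ tests are positive. This quantity has mean $dw\le m/2.8$ and variance at most $m$. By Chebyshev's inequality, the event

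$$G=\{tw+B\le\theta m\}$$

has probability $1-O(1/m)$.

**Few items survive.** Fix an admissible $T$ and a set $U$ disjoint from $S\cup T$. Reveal the activity and all columns outside $U$. This determines $G$ and the positive tests. On $G$, each column of $U$ independently falls within the positive tests with probability at most $\theta^w$. Hence

$$\mathbb P[\,G\text{ and }U\subseteq L(T)\,]\le\theta^{w|U|}. \tag{4}$$

If (3) fails, then $U=\tilde T\setminus T$ survives and $|U|>\epsilon\ell$, where $\ell=|T\cup U|$. There are at most $(2n)^\ell$ pairs $(T,U)$ with a given $\ell$. So the probability that (3) fails for some $T$ is at most

$$O(1/m)+\sum_{\ell\ge1}\big(2n\,\theta^{\epsilon w}\big)^\ell .$$

This is $o(1)$, because $\epsilon w\ge\ln n-1$ and $\theta<1/e$. ∎

Theorem 1 contains [9, Thm. 1]. Since $1-e^{-x}\le x$, condition (1) gives $m\ge3\epsilon^{-1}d\ln n$, and hence (2). By (3), every defective is found, and

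$$|\tilde T\setminus T|\le\frac{\epsilon}{1-\epsilon}\,|T|. \tag{5}$$

This gives (ii) for $\epsilon\le1/2$. For larger $\epsilon$, even the empty estimate satisfies (ii).

By averaging, some fixed matrix has this guarantee with probability $1-o(1)$ over the activity alone. Since the law of $A$ does not involve $S$, one matrix serves all but an $o(1)$ fraction of the sets $S$.

**Remark 2** (Returning at most $t$ items). The proof in [9] phrases success as returning at most $t$ items, of which at least $(1-\epsilon)|T|$ are defective. This form also follows. Under (1), Theorem 1 applies with $\epsilon'=14\epsilon/15$ in place of $\epsilon$. If $|\tilde T|>t$, keep a uniformly random $t$-subset of $\tilde T$.

- If $\epsilon\le1/14$, then by (5) at most $\frac{\epsilon'}{1-\epsilon'}|T|\le\epsilon|T|$ items are dropped.
- If $\epsilon>1/14$, the number of non-defectives kept is hypergeometric, with mean and variance at most $\epsilon't$. By Chebyshev's inequality it exceeds $\epsilon t$ with probability at most $210/(\epsilon t)$. Otherwise at least $(1-\epsilon)t$ defectives are kept.

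For every $T$, the added failure probability is therefore $O(1/t)$. This vanishes in the limit $t\to\infty$ taken in [9].

The bound for perfect recovery in [9, Thm. 3], also proved there for growing $t$, needs no separate argument.

**Corollary 2.** *Fix $S$, and let $t\ge15$ and $m\ge3t(t+p\tau)\ln n$. With probability $1-o(1)$, we have $L(T)\setminus S=T$ for all admissible $T$.*

*Proof:* Take $\epsilon=14/(15t)$ in Theorem 1. The right side of (5) is at most $14t/(15t-14)<1$. ∎

We now drop the convention of Remark 1. The estimate is $L(T)$ itself, and a surviving pretender counts as an error.

**Theorem 3.** *Fix $S$ and let $p<1$.*

*(a) If $m\ge2.8\,d\ln n$, then for each admissible $T$ fixed before $A$ is drawn,*

$$\mathbb P[L(T)\ne T]\le\tau e^{-(1-p)m/(5d)}+o(1).$$

*(b) If $m\ge\dfrac{5d\ln n}{(1-p)\epsilon}$, then with probability $1-o(1)$ the estimate $\tilde T=L(T)$ satisfies (3) for all admissible $T$ at once.*

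Under (2), and hence under (1), the first term in (a) is at most $\tau n^{-0.56(1-p)/\epsilon}$. So that number of tests recovers a given $T$ exactly, with probability $1-o(1)$ and no knowledge of $S$, in each of these cases:

- $p\le1-2\epsilon$, and $\tau$ is arbitrary;
- $p<1$ is fixed, and $\tau\le n^{o(1)}$.

The proof only requires extending (4) to pretenders.

**Lemma 4.** *Let $\rho=p+(1-p)\theta$. For admissible $T$ and any $U$ disjoint from $T$,*

$$\mathbb P[\,G\text{ and }U\subseteq L(T)\,]\le\theta^{w|U\setminus S|}\,\rho^{w|U\cap S|}.$$

*Proof:* Reveal the columns of $T$ and, for each pretender, the tests in which it appears and is active. This determines $G$ and the positive tests. Let $a_i$ be the number of revealed tests of $i\in U$, so that $a_i=0$ if $i\notin S$.

The other $w-a_i$ tests of $i$ form a uniform subset of the remaining $m-a_i$ tests, independently for different items. The revealed tests of $i$ are all positive, so on $G$ at most a fraction $\theta$ of the remaining ones are positive. Thus, on $G$, the set $U$ survives with conditional probability at most $\prod_{i\in U}\theta^{w-a_i}$. For pretenders the $a_i$ are independent $\mathrm{Bin}(w,p)$ variables, and $\mathbb E\,\theta^{w-a_i}=\rho^w$. ∎

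*Proof of Thm. 3:* In both parts $w\ge m/(3d)$ for large $n$. Since $\rho=1-0.64(1-p)$, we get

$$\rho^w\le e^{-0.21(1-p)m/d}.$$

For (a), sum Lemma 4 over single items. The error probability is at most $O(1/m)+n\theta^w+\tau\rho^w$, and $n\theta^w\le n\theta^{\ln n-1}=o(1)$.

For (b), note that $\theta\le\rho$. Lemma 4 therefore gives (4), with $\rho$ in place of $\theta$, for every $U$ disjoint from $T$. Since $\rho^{\epsilon w}\le n^{-1.05}$, the geometric series in the proof of Theorem 1 is again $o(1)$. ∎

## III. A converse for unknown pretenders

This section justifies Remark 1 and is not used in the proofs above. At $p=1$, a pretender cannot be told from a defective. A standard change of measure shows that (1) can also be insufficient for a fixed $p<1$.

**Theorem 5.** *Let $p\ge1/2$ and $N=t+\tau\le n$. Let $T$ be a uniform $t$-subset of $[N]$, and let $S=[N]\setminus T$. Consider a possibly randomized nonadaptive scheme, chosen independently of $T$, whose decoder sees only the matrix and the $m$ outcomes. Suppose that with probability at least $1/2$ its estimate satisfies $|\tilde T|\le2t$ and $|\tilde T\cap T|\ge t/2$. Then*

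$$(1-p)\,m\ \ge\ \frac{N}{16}\ln\frac{N}{256\,t}.$$

*Proof:* By averaging, we may assume that the scheme is deterministic. Put $x=1-p\le1/2$ and $k_j=|A_j\cap[N]|$. Let $P_T$ be the law of the outcomes given $T$. Let $Q$ be their law when all of $[N]$ are pretenders and nothing is defective.

Both are product laws, and they agree on tests that miss $T$. A test $j$ that meets $T$ is positive with probability $1$ under $P_T$, and with probability $1-x^{k_j}\ge e^{-2x^{k_j}}$ under $Q$. Therefore

$$P_T\le e^{h(T)}Q,\qquad\text{where}\quad h(T)=2\sum_{j:\,A_j\cap T\ne\emptyset}x^{k_j}.$$

Test $j$ meets $T$ with probability at most $k_jt/N$, and $kx^k\le x$ for every integer $k\ge0$. Hence $\mathbb E\,h(T)\le2xmt/N$. By Markov's inequality, $h(T)$ exceeds $H=8xmt/N$ with probability at most $1/4$.

Under $Q$ the estimate is independent of $T$. A fixed set of size at most $2t$ has at most $4^t$ subsets of size $\lceil t/2\rceil$, and each lies in $T$ with probability at most $(t/N)^{t/2}$. It follows that

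$$\frac12\le\frac14+e^{H}4^t\Big(\frac tN\Big)^{t/2}.$$

Thus $H\ge\frac t2\ln\frac Nt-(t+1)\ln4\ge\frac t2\ln\frac{N}{256t}$, which is the claim. ∎

For $\epsilon\le1/4$, each of (ii), (3) and the criterion of Remark 2 implies success in the sense of Theorem 5. Take

$$\epsilon=\tfrac14,\qquad p=0.999,\qquad t=\lfloor n^{0.4}\rfloor,\qquad\tau=\lfloor n^{0.9}\rfloor .$$

For large $n$, the right side of (1) is below $12\,\tau\ln n$, whereas Theorem 5 requires more than $31\,\tau\ln n$ tests. So [9, Thm. 1] cannot hold for unknown pretenders without a further condition.

For $1/2\le p<1$, $\tau\ge t^2$ and $\tau\to\infty$, Theorem 5 requires $\Omega\big(d\ln\tau/(1-p)\big)$ tests, and the first term in Theorem 3(a) vanishes once $m\ge6d\ln\tau/(1-p)$. In this range the added requirement in Theorem 3(a) is therefore necessary up to a constant factor. We have not determined that constant, nor whether the bound in Theorem 3(b) is optimal.
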